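# Sharp a priori precision conditions for greedy low-rank approximation with inexact corrections

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how fast the tolerances of the weak greedy algorithm of Billaud-Friess, Nouy and Zahm must decrease when they are prescribed in advance. Corrections are taken in a weakly closed symmetric cone with dense span in a Hilbert space. If the $m$-th correction is optimal up to a factor $1+\gamma_m$, we prove convergence for every solution when $\limsup m\gamma_m<1/8$. If it is computed by the ideal minimal residual iteration, with exact projections and residuals of relative precision $\delta_m$, the condition $\limsup m\delta_m^2<1/8$ suffices. Neither constant can be increased, even for rank-one corrections in an infinite-dimensional tensor space of order two with a suitable non-induced norm. For rank-one corrections in order two with the induced norm and infinite-dimensional factors, the tolerances $\gamma_m=c/m$ guarantee convergence if and only if $c<1/\ln4$. In that case we also find the exact worst-case rate for solutions of finite rank at least two.

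## Introduction

Greedy algorithms are a standard way of building low-rank approximations of the solution $u$ of an equation $Au=b$ in a tensor space $X$ [3, 6]. They add, one at a time, corrections $w_m$ from a small subset $\mathcal S$, such as the rank-one tensors. The error $f_m=u-(w_1+\dots+w_m)$ is unknown, and optimal corrections can only be approximated.

Billaud-Friess, Nouy and Zahm [1] compute the corrections from residuals that are measured in an ideal norm and approximated with a relative precision $\delta_m$. They analyze the resulting algorithm through the condition
$$\|f_m\|\le(1+\gamma_m)\min_{w\in\mathcal S}\|f_{m-1}-w\|. \tag{1}$$
Let $\mu_m^2$ be the fraction of the optimal decrease of the squared error that (1) guarantees. They prove convergence when $\mu_m$ is positive and nonincreasing and $\sum\mu_m^2/m=\infty$. As they point out, this requirement on $\gamma_m$ is implicit, because it involves the errors produced by the algorithm. This leads to the question studied here: *which sequences $\gamma_m$ or $\delta_m$, fixed before the computation, guarantee convergence?* The difficulty is that a prescribed tolerance allows the error to increase.

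Inexact greedy algorithms have mostly been studied with other types of errors. The weak greedy algorithm of Temlyakov [12] relaxes the choice of the direction and keeps the optimal coefficient. Novikov [11] recently put its convergence criterion in closed form. Errors in the coefficients were introduced in [8, 7]. The closest result known to us is due to Valiullin, Valiullin and Solodov [13]: when the direction is exact, absolute errors $o(m^{-1/2})$ in the coefficients preserve convergence, while errors of order $m^{-1/2}$ may destroy it. Relative errors similar to (1) are treated by Dereventsov and Temlyakov [4] for algorithms that also rescale or reoptimize the current approximation. There, it is enough that the errors tend to zero. This is false for the purely additive algorithm of [1].

In this paper, we allow both the direction and the coefficient to be wrong, and we find the critical tolerances together with their constants. Over all Hilbert norms and admissible subsets, they are
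$$\gamma_m=\frac1{8m}\qquad\text{and}\qquad\delta_m=\frac1{\sqrt{8m}},$$
the second one for exact projections on $\mathcal S$. For rank-one corrections of matrices in the Frobenius norm, the first one becomes $\gamma_m=1/(m\ln4)$. The lower bounds are worst-case statements in infinite dimension. They concern the corrections that the tolerances allow, rather than a particular implementation.

The paper is organized as follows. Section 1 defines the algorithms. In section 2, we prove convergence below the constant $1/8$. In section 3, we show that this constant is optimal. Section 4 treats tensors of order two with the induced norm.

## 1. Greedy algorithms with prescribed tolerances

### 1.1 Notations

Let $X$ be a real Hilbert space. The subset $\mathcal S\subset X$ is weakly closed, is stable under multiplication by real numbers, and has dense span. We set
$$\sigma(f)=\sup\{\langle f,g\rangle:\ g\in\mathcal S,\ \|g\|=1\},$$
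and we denote by $\Pi(f)$ the set of best approximations of $f$ in $\mathcal S$. Minimizing along each line of $\mathcal S$ shows that
$$\operatorname{dist}(f,\mathcal S)^2=\|f\|^2-\sigma(f)^2,$$
and that $w\in\mathcal S$ belongs to $\Pi(f)$ if and only if $\langle f,w\rangle=\|w\|^2=\sigma(f)^2$.

For $v\in\operatorname{span}\mathcal S$, let $|v|_1$ be the infimum of $\sum\|v_i\|$ over finite decompositions $v=\sum v_i$ with $v_i\in\mathcal S$. Then $\langle f,v\rangle\le\sigma(f)|v|_1$. In a tensor space, $\mathcal R_r$ is the set of tensors of rank at most $r$.

### 1.2 Two ways of controlling the corrections

A *run* for $u\in X$ is a sequence $f_0=u$, $f_m=f_{m-1}-w_m$, with $w_m\in\mathcal S$. It *converges* if $f_m\to0$. We write
$$E_m=\|f_m\|^2,\qquad \sigma_m=\sigma(f_m),\qquad \ell_m=\|w_m\|.$$
Given numbers $\gamma_m\ge0$, a *$\gamma$-run* is a run satisfying (1).

Given numbers $\delta_m\in[0,1)$, a *$\delta$-run* is a run in which $w_m=w^{K_m}$ for some $K_m\ge1$, where $w^0=0$ and
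$$w^{k+1}\in\Pi(z^k),\qquad\|z^k-f_{m-1}\|\le\delta_m\|f_{m-1}-w^k\|. \tag{2}$$
This is the perturbed gradient algorithm of [1, section 4.3] with exact projections, written in $X$. Indeed, let $R_X$ be the Riesz map of $X$, and equip the test space $Y$ with the ideal norm $\|A^*\cdot\|_{X'}$. Then $-R_X^{-1}A^*$ is an isometry from $Y$ onto $X$. It maps the exact residual to $f_{m-1}-w^k$ and its approximation to $z^k-w^k$.

### 1.3 Estimates for one step

**Lemma 1.1.** *(a) A $\gamma$-run satisfies $E_m\le(1+\gamma_m)^2E_{m-1}$ and*
$$\sigma_{m-1}^2\le E_{m-1}-E_m+2\gamma_mE_m,\qquad \ell_m\le\sigma_{m-1}+\sqrt{2\gamma_mE_m}. \tag{3}$$
*(b) For a $\delta$-run, let $\bar\delta_m=\delta_m(1-\delta_m^2)^{-1/2}$ and $\varepsilon_m=\bar\delta_m\sqrt{E_{m-1}}$. Then $E_m\le(1+\bar\delta_m^2)E_{m-1}$, and there is $z_m\in X$ such that*
$$\|z_m-f_{m-1}\|\le\varepsilon_m,\qquad \ell_m=\sigma(z_m),\qquad \ell_m^2\le E_{m-1}-E_m+2\ell_m\varepsilon_m. \tag{4}$$

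*Proof.* (a) Condition (1) reads $(1+\gamma_m)^{-2}E_m\le E_{m-1}-\sigma_{m-1}^2$, and $(1+\gamma_m)^{-2}\ge1-2\gamma_m$. This gives the first two inequalities. Since $E_m\ge E_{m-1}-2\ell_m\sigma_{m-1}+\ell_m^2$, we also have
$$(\ell_m-\sigma_{m-1})^2\le E_m-E_{m-1}+\sigma_{m-1}^2\le2\gamma_mE_m.$$

(b) If $w\in\Pi(z)$ and $\|z-f\|\le\varepsilon$, then
$$\|f-w\|^2=\|f\|^2-\|w\|^2+2\langle z-f,w\rangle\le\|f\|^2-\|w\|^2+2\varepsilon\|w\|\le\|f\|^2+\varepsilon^2 .$$
By induction on $k$, the iterates (2) satisfy $\|f_{m-1}-w^k\|^2\le E_{m-1}/(1-\delta_m^2)$. Hence $\|z^k-f_{m-1}\|\le\varepsilon_m$ for all $k$. It remains to take $z_m=z^{K_m-1}$ in the displayed inequality. ∎

## 2. Convergence for a general subset and a general norm

We bound the error by duality with $|\cdot|_1$, as DeVore and Temlyakov do for the exact algorithm [5]. As in [12], the accumulated corrections are then controlled by an inequality of Hardy type. Since the errors are not monotone, we estimate a weighted sum of them.

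For $0<\beta<1$ and $n\ge1$, we write $[a]^2=\sum_{m=1}^n m^\beta a_m^2$. We recall a weighted form of Hardy's inequality.

**Lemma 2.1.** *If $\bar\ell_m=\frac1m\sum_{j\le m}\ell_j$, then $[\bar\ell]\le\frac2{1-\beta}[\ell]$.*

*Proof.* Let $q=(1+\beta)/2$ and $j'=j-\frac12$. By convexity,
$$\sum_{j\le m}j'^{-q}\le\frac{m^{1-q}}{1-q},\qquad\sum_{m\ge j}m^{q-2}\le\frac{j'^{\,q-1}}{1-q}.$$
The Cauchy–Schwarz inequality and the identity $\beta=2q-1$ give
$$[\bar\ell]^2\le\frac1{1-q}\sum_{m\le n}m^{q-2}\sum_{j\le m}j'^{\,q}\ell_j^2\le\frac1{(1-q)^2}\sum_{j\le n}j'^{\,\beta}\ell_j^2 .\qquad∎$$

**Proposition 2.2.** *Consider either (a) a $\gamma$-run with $\limsup m\gamma_m<1/8$, or (b) a $\delta$-run with $\limsup m\delta_m^2<1/8$. There are $\beta>0$ and $C$, depending only on the sequence of tolerances, such that*
$$\|f_n\|\le C\inf_{v\in\operatorname{span}\mathcal S}\big(\|u-v\|+n^{-\beta/2}|v|_1\big),\qquad n\ge1. \tag{5}$$
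*In particular, the run converges for every $u\in X$.*

*Proof.* Choose $c<1/8$ larger than the upper limit, and let $\beta\in(0,1)$ be fixed later. Constants $C$ depend only on $\beta$, $c$ and the tolerances. Fix $n$ and $v$, and set
$$Q^2=\sum_{m=1}^n m^{\beta-1}E_{m-1},\qquad M=n^{\beta/2}\|u-v\|+|v|_1\ge\|u\| .$$
By Lemma 1.1, any fixed number of initial terms $E_m$ are bounded by $CM^2$.

*Step 1: size of the corrections.* Summation by parts, with $m^\beta-(m-1)^\beta\le2\beta m^{\beta-1}$ for $m\ge2$, gives
$$\sum_{m=1}^n m^\beta(E_{m-1}-E_m)\le M^2+2\beta Q^2. \tag{6}$$

In case (a), set $z_m=f_{m-1}$, $\bar\delta_m=0$, $a_m=\sigma(z_m)$ and $t_m=\sqrt{2\gamma_mE_m}$. For large $m$ we have $t_m^2\le2cE_{m-1}/m$, so that $[t]\le\sqrt{2c}\,Q+CM$. Then (3) and (6) give
$$[a]\le(\sqrt{2\beta}+\sqrt{2c})\,Q+CM,\qquad[\ell]\le(\sqrt{2\beta}+2\sqrt{2c})\,Q+CM .$$

In case (b), set $a_m=\sigma(z_m)=\ell_m$. We have $[\varepsilon]\le\sqrt c\,Q+CM$. By (4) and (6), $[\ell]^2\le M^2+2\beta Q^2+2[\ell][\varepsilon]$. Hence
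$$[a]=[\ell]\le(\sqrt{2\beta}+2\sqrt c)\,Q+CM .$$

In both cases, $[a]\le C(Q+M)$ and
$$\frac2{1-\beta}[a][\ell]\le\rho(\beta)Q^2+C(QM+M^2),\qquad\text{where }\lim_{\beta\to0}\rho(\beta)=8c. \tag{7}$$

*Step 2: duality.* Writing $f_{m-1}=(u-v)+v-\sum_{j<m}w_j$, we obtain
$$(1-\bar\delta_m)E_{m-1}\le\langle z_m,f_{m-1}\rangle\le C\sqrt{E_{m-1}}\,\|u-v\|+a_m\big(|v|_1+m\bar\ell_m\big).$$
Multiply by $m^{\beta-1}$ and sum over $m\le n$. We have $\bar\delta_m\le\beta$ for large $m$, $\sum_{m\le n}m^{\beta-1}\le n^\beta/\beta$, and $\sum m^{\beta-2}<\infty$. The Cauchy–Schwarz inequality therefore yields
$$(1-\beta)Q^2\le CM^2+CQM+CM[a]+[a][\bar\ell].$$
By Lemma 2.1 and (7),
$$(1-\beta-\rho(\beta))\,Q^2\le C(QM+M^2).$$
Since $8c<1$, we can fix $\beta$ so small that $1-\beta-\rho(\beta)>0$. Then $Q\le CM$.

*Step 3: the last iterate.* By Lemma 1.1, $E_j\le(1+C/j)E_{j-1}$ for all $j$. Thus $E_n\le CE_{m-1}$ for $n/2<m\le n$. It follows that $n^\beta E_n\le CQ^2\le CM^2$, which is (5). Convergence follows from the density of $\operatorname{span}\mathcal S$. ∎

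*Comments.* The constants in (5) do not depend on the order of the tensors, the discretization or the norm. The analysis in [1] converts a precision $\delta_m$ into a tolerance $\gamma_m\approx2\delta_m$. Combined with case (a), this would require $\delta_m$ of order $1/m$. Case (b) shows that the order $m^{-1/2}$ is enough, with a single inner iteration per correction.

## 3. Optimality of the constant $1/8$

We first prescribe a sequence of errors and then use their differences as admissible corrections. This way of constructing counterexamples is due to Livshitz and Temlyakov [10], and was developed further in [9]. We then define a tensor norm for which these corrections are rank-one tensors and no other rank-one tensor is better correlated with the errors.

### 3.1 A sequence of errors of norm one

Fix $\omega\in[1,2)$ and an integer $L\ge3$, and set $\theta=(\omega-1)/(L-1)$. Let $(e_i)_{i\ge1}$ and $(e_i')_{i\ge1}$ form together an orthonormal system, and define
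$$\zeta_i=\sqrt{1-\theta}\,e_i+\sqrt{\theta/L}\,(e'_i+\dots+e'_{i+L-1}).$$
Then $\langle\zeta_i,\zeta_j\rangle=\varrho(i-j)$, where $\varrho(0)=1$ and $\varrho(k)=\theta(1-|k|/L)_+$ for $k\ne0$. In particular, $\sum_k\varrho(k)=\omega$. Let
$$F_n=\zeta_1+\dots+\zeta_n,\qquad \nu_n=\|F_n\|,\qquad \phi_n=F_n/\nu_n,$$
$$d_j=\phi_{j-1}-\phi_j,\qquad g_j=d_j/\|d_j\|.$$
For $n\ge L$, we have $\nu_n^2=\omega n-\sum_k|k|\varrho(k)$.

Let $N$ be a large integer, and let $H$ be the closed span of the $g_j$, $j>N$. In this section, $o(1)$ tends to zero as $N\to\infty$, for fixed $\omega$ and $L$, uniformly in $n\ge N$ and $j,k>N$.

**Lemma 3.1.** *We have $\nu_j\|d_j\|=1+o(1)$ and*
$$|\langle g_j,g_k\rangle|\le\theta+o(1)\quad(j\ne k),\qquad|\langle\phi_n,g_j\rangle|\le\frac{\omega/2+o(1)}{\nu_n}. \tag{8}$$
*Moreover, $\phi_n\in H$ for $n\ge N$. There are continuous linear forms $\chi_k$, $k>N$, which separate the points of $H$ and satisfy $\chi_k(g_j)=\mathbf 1_{j=k}$.*

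*Proof.* We have $\nu_jd_j=t_jF_{j-1}-\zeta_j$, where $t_j=\nu_j/\nu_{j-1}-1=(1+o(1))/(2j)$. Since $\|t_jF_{j-1}\|=O(j^{-1/2})$, the first two assertions follow. Next,
$$\langle F_n,\nu_jd_j\rangle=t_j\langle F_n,F_{j-1}\rangle-\langle F_n,\zeta_j\rangle. \tag{9}$$
The number $\langle F_n,\zeta_i\rangle$ lies in $[0,\omega]$. It equals $\omega$ for $L\le i\le n-L$, and it vanishes for $i\ge n+L$.

If $j\ge n+L$, the first term in (9) lies in $[0,\omega/2+o(1)]$ and the second vanishes. If $j<n+L$, the first term equals $\omega/2+o(1)$, and a number in $[0,\omega]$ is subtracted from it. This proves (8).

The sequence $\phi_k$ tends weakly to zero. Hence $\phi_n$ is the weak limit of the elements $\phi_n-\phi_k$ of $H$, and belongs to $H$.

The vectors $\psi_i=\nu_i(e_i-e_{i+1})/\sqrt{1-\theta}$ satisfy $\langle\phi_n,\psi_i\rangle=\mathbf 1_{n=i}$. We can therefore take
$$\chi_k=\|d_k\|\,\langle\,\cdot\,,\psi_N+\dots+\psi_{k-1}\rangle.$$
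If all the $\chi_k$ vanish at $v\in H$, then $\langle v,e_i\rangle$ is constant for $i\ge N$, hence zero. Now $H$ lies in the closed span of $F_N$ and the $\zeta_j$, $j>N$. The Gram matrix of the $\zeta_i$ has norm at most $\omega$, so on this span
$$(1-\theta)\|v\|^2\le\omega N\sum_{i\ge N}\langle v,e_i\rangle^2.$$
Thus $v=0$. ∎

### 3.2 Realization by rank-one tensors

Index $\ell^2$ by the integers $j>N$. An element $v$ of the algebraic tensor product $\ell^2\otimes_a\ell^2$ is a matrix of finite rank, and its diagonal is summable. Set
$$\|v\|_X^2=\Big\|\sum_jv_{jj}g_j\Big\|_H^2+2\sum_{i\ne j}v_{ij}^2 .$$
The existence of the $\chi_k$ shows that this is a norm. The completion $X$ is the orthogonal sum of $H$ and the space of square summable off-diagonal matrices. The vector $g_j$ is identified with the $j$-th diagonal matrix unit, which has rank one.

**Lemma 3.2.** *We have $\|x\|\|y\|\le\|x\otimes y\|_X\le\sqrt3\,\|x\|\|y\|$. The set $\mathcal S=\mathcal R_1$ is weakly closed in $X$, and*
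$$\sigma(f)=\sup_{j>N}|\langle f,g_j\rangle|\qquad\text{for }f\in H. \tag{10}$$

*Proof.* Let $\lambda_j=x_jy_j$, so that $\|\lambda\|_1\le\|x\|\|y\|$. The upper bound follows from this inequality. Since $|\langle g_i,g_j\rangle|\le1$, we also have
$$\|x\otimes y\|_X^2\ge\big(2\|\lambda\|_2^2-\|\lambda\|_1^2\big)+2\big(\|x\|^2\|y\|^2-\|\lambda\|_2^2\big)\ge\|x\|^2\|y\|^2 .$$
In particular, $\|\lambda\|_1\le\|x\otimes y\|_X$. For $f\in H$, we have $\langle f,x\otimes y\rangle=\sum_j\lambda_j\langle f,g_j\rangle$, and (10) follows.

By Lemma 3.1, the matrix entries extend to continuous linear forms that separate the points of $X$. A nonzero element of the weak closure of $\mathcal R_1$ has vanishing $2\times2$ minors, so its entries have the form $x_iy_j$ with $x,y\ne0$. Its off-diagonal entries are square summable, which forces $x,y\in\ell^2$. The element is therefore $x\otimes y$. ∎

### 3.3 Runs that do not converge

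**Proposition 3.3.** *Let positive tolerances be given, with either (a) $\liminf m\gamma_m>1/8$, or (b) $\delta_m<1$ and $\liminf m\delta_m^2>1/8$. There is a Hilbert tensor space $X$ of order two, with $\mathcal S=\mathcal R_1$ weakly closed, and a corresponding run such that $\|f_m\|=1$ for all $m$.*

*In case (b), the numbers $K_m\ge1$ can be arbitrary, and each approximate residual is an orthogonal projection of the exact residual.*

*Proof.* In the space of section 3.2, take $u=\phi_N$ and $w_m=d_{N+m}$. Then $f_m=\phi_{N+m}$ has norm one. Write $n=N+m-1$, so that $f_{m-1}=\phi_n$.

(a) Take $\omega=1$. By (8) and (10), $\sigma_{m-1}^2\le(1+o(1))/(4n)$. Condition (1) amounts to
$$\sigma_{m-1}^2\le1-(1+\gamma_m)^{-2}.$$
There are $c>1/8$ and $m_0$ such that the right-hand side is at least $2c/m$ for $m\ge m_0$. It is positive for $m<m_0$. The condition thus holds for all $m$ when $N$ is large.

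(b) Choose $\omega<2$ with $1/(4\omega)<\liminf m\delta_m^2$, and then $L$ with $\omega/2+\theta<1$. Let $d=d_{n+1}$ and $h=(\phi_n+\phi_{n+1})/2$. Then $h\perp d$ and $\phi_n=h+d/2$. For $t\in[\frac12,1]$, put
$$z(t)=d+th=t\phi_n+(1-t/2)d .$$
We have $\langle z(t),g_{n+1}\rangle=\|d\|=(1+o(1))/\nu_n$. For $j\ne n+1$, (8) gives
$$|\langle z(t),g_j\rangle|\le\frac{\omega/2+\theta+o(1)}{\nu_n}.$$
For large $N$, (10) shows that $\sigma(z(t))=\|d\|$, and hence $d\in\Pi(z(t))$.

Let $t_*\in[\frac12,1]$ solve $t(1-t)\|h\|^2=\|d\|^2/2$. It exists for large $N$, and $1-t_*=O(\|d\|^2)$. In (2), choose $z^0=z(t_*)$, $z^k=z(1)$ for $k\ge1$, and $w^k=d$ for $k\ge1$. For every $k$,
$$\|\phi_n-w^k\|=1,\qquad\|z^k-\phi_n\|^2=\frac{(1+o(1))\|d\|^2}4=\frac{1+o(1)}{4\omega n}.$$
As in case (a), the last quantity is at most $\delta_m^2$ for all $m$ when $N$ is large.

Finally, $\phi_n-z^k$ is orthogonal to $z^k-w^k$. This follows from the definition of $t_*$ for $k=0$, and from $d\perp h$ for $k\ge1$. Thus $z^k-w^k$ is the orthogonal projection of $\phi_n-w^k$ on a line. ∎

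## 4. Tensors of order two with the induced norm

We now consider $X=X_1\otimes X_2$ with the induced (Hilbert–Schmidt) norm and $\mathcal S=\mathcal R_1$. This is the setting of the first experiments in [1]. Let $s_1(f)\ge s_2(f)\ge\dots$ be the singular values of $f$, so that $\sigma(f)=s_1(f)$. We write $\tau_r=\operatorname{dist}(u,\mathcal R_r)$.

### 4.1 Singular values along a run

**Lemma 4.1.** *Every run satisfies, for $m\ge0$ and $r\ge1$,*
$$E_m-\tau_r^2\le\sum_{i=1}^{m+r}s_i(f_m)^2\le\sum_{j=m}^{2m+r-1}\sigma_j^2. \tag{11}$$

*Proof.* Since $u-f_m$ has rank at most $m$, we have $\operatorname{dist}(f_m,\mathcal R_{m+r})\le\tau_r$. This is the first inequality. Since $f_m-f_{m+i}$ has rank at most $i$, we have $s_{i+1}(f_m)\le s_1(f_{m+i})=\sigma_{m+i}$. This gives the second. ∎

**Lemma 4.2.** *Assume that $X_1$ and $X_2$ are infinite-dimensional. Let $f$ have finite rank, let $s>0$ be one of its singular values, and let $s\ge s'\ge s''\ge0$. There is $w\in\mathcal R_1$ such that the singular values of $f-w$ are those of $f$, with $s$ replaced by $s'$ and $s''$.*

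*Proof.* Complete the singular vectors of $s$ with unit vectors orthogonal to all left, respectively right, singular vectors associated with nonzero singular values of $f$. It suffices to work in the resulting block $\operatorname{diag}(s,0)$.

Let $\ell=s-s'+s''$. Since $s\ell-s's''=(s-s')(s+s'')\ge0$, there is a unit vector $\xi\in\mathbb R^2$ with $s\ell\xi_2^2=s's''$. The symmetric matrix $\operatorname{diag}(s,0)-\ell\xi\xi^T$ has trace $s'-s''$ and determinant $-s's''$. Its eigenvalues are therefore $s'$ and $-s''$. ∎

*Comments.* The squared singular values behave like the gaps between points placed successively on a circle. De Bruijn and Erdős [2] showed that, on a circle of length one, the upper limit of $n$ times the largest gap is at least $1/\ln2$, and that this bound is attained. Inequality (11) and the construction below adapt their arguments.

### 4.2 Critical tolerance and rate of convergence

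For $c>0$, the function
$$\kappa(p)=2c\int_{1/2}^1x^{-1-p}\,dx=2c\,\frac{2^p-1}{p}$$
is increasing and unbounded, with $\kappa(0)=c\ln4$. For $c\le1/\ln4$, let $\beta_c\ge0$ be the solution of $\kappa(\beta_c)=1$. It is positive exactly when $c<1/\ln4$.

**Proposition 4.3.** *(i) Let $c<1/\ln4$, and consider a $\gamma$-run with $\gamma_m\le c/m$ for large $m$. For $0\le p<\beta_c$,*
$$\limsup_{n\to\infty}n^p\|f_n\|^2\le C(p,c)\limsup_{r\to\infty}r^p\tau_r^2. \tag{12}$$
*In particular, the run converges for every $u$. If $u$ has finite rank, then $\|f_n\|^2=O(n^{-\beta_c})$.*

*(ii) Let $X_1$ and $X_2$ be infinite-dimensional, $c\le1/\ln4$ and $\gamma_m\ge c/m$ for all $m$. For every $u$ of finite rank at least two, there is a $\gamma$-run with $\inf_{n\ge1} n^{\beta_c}\|f_n\|^2>0$. For $c=1/\ln4$, this run does not converge.*

*Proof.* We write $\beta=\beta_c$.

(i) Let $n\ge2m+r$. Summing the first inequality of (3) from $m+1$ to $n$ and using (11), we obtain
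$$E_n\le\tau_r^2+2\sum_{j=m+1}^n\gamma_jE_j. \tag{13}$$

Assume that the right-hand side of (12) is finite. Since $\kappa(p)<1$, there is $\epsilon\in(0,1)$ such that
$$\rho:=2c\int_{(1-\epsilon)/2}^1x^{-1-p}dx<1.$$
Take $r=\lceil\epsilon n\rceil$ and $m=\lfloor(n-r)/2\rfloor$, and set $G_n=n^pE_n$. Then (13) gives
$$G_n\le\epsilon^{-p}r^p\tau_r^2+(\rho+o(1))\max_{m<j\le n}G_j\qquad(n\to\infty).$$
Applying this at the indices where $G_n$ exceeds all previous terms shows that $(G_n)$ is bounded. Taking upper limits then gives (12) with $C=\epsilon^{-p}/(1-\rho)$. The case $p=0$ gives convergence.

Now let $u$ have rank at most $r$, and take $m=\lfloor(n-r)/2\rfloor$. For fixed $p$,
$$\sum_{j=m+1}^n2c\,j^{-1-p}=n^{-p}\big(\kappa(p)+O(1/n)\big).$$
We have $\kappa(\beta)=1<\kappa(\beta+1)$. So for a sufficiently large $D$, the sequence $U_j=j^{-\beta}(1-D/j)$ satisfies
$$\sum_{j=m+1}^n\frac{2c}jU_j\le U_n\qquad\text{for }n\ge n_0 .$$
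Let $m_0=\lfloor(n_0-r)/2\rfloor$. Increasing $n_0$, we may assume that $U_j>0$ and $\gamma_j\le c/j<1/2$ for $j>m_0$. Choose $M$ with $E_j\le MU_j$ for $m_0<j<n_0$. If this bound holds up to the index $n-1\ge n_0-1$, then (13) gives
$$(1-2c/n)E_n\le M(1-2c/n)U_n.$$
By induction, $E_n\le MU_n$ for all $n\ge n_0$.

(ii) Let $r\ge2$ be the rank of $u$, and let $\Lambda_j=\int_{j-1}^jx^{-1-\beta}dx$ for $j\ge2$. Set $\lambda_j=s_j(u)^2$ for $j\le r$ and $\lambda_j=\epsilon\Lambda_j$ for $j>r$. Here $\epsilon>0$ is so small that $\lambda_j\ge\epsilon\Lambda_j$ for all $j\ge2$. The sequence $(\lambda_j)$ is nonincreasing.

At step $n$, use Lemma 4.2 to replace the squared singular value $\lambda_n$ by $\lambda_{2n+r-1}$ and $\lambda_{2n+r}$. The nonzero squared singular values of $f_n$ are then $\lambda_{n+1},\dots,\lambda_{2n+r}$. Since $\kappa(\beta)=1$,
$$D_n:=\operatorname{dist}(f_{n-1},\mathcal R_1)^2=\sum_{j=n+1}^{2n+r-2}\lambda_j\ge\epsilon\int_n^{2n}x^{-1-\beta}dx=\frac{\epsilon\,(2n)^{-\beta}}{2c}.$$
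Moreover,
$$E_n-D_n=\lambda_{2n+r-1}+\lambda_{2n+r}\le2\epsilon(2n)^{-1-\beta}\le\frac{2c}nD_n .$$
Thus $D_n\le E_n\le(1+c/n)^2D_n$. The upper bound gives (1), and the lower bound gives the claim. ∎

*Comments.* The tolerances $1/(2m)$, $1/(3m)$ and $2/(15m)$ give $\beta_c=1$, $2$ and $4$. For a solution of rank two, the corresponding worst-case errors are exactly of order $n^{-1/2}$, $n^{-1}$ and $n^{-2}$. By (12), tolerances $\gamma_m=o(1/m)$ preserve every algebraic rate of the truncated singular value decomposition. The first $n$ steps of the run in (ii) use only $n+r$ dimensions in each factor.

### 4.3 Precision of the residuals

For $\delta$-runs, the order $m^{-1/2}$ remains critical with the induced norm.

**Proposition 4.4.** *(i) For every $p\ge0$, there is $c>0$ such that every $\delta$-run with $\limsup m\delta_m^2\le c$ satisfies (12), with a constant depending only on $p$.*

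*(ii) Let $X_1$ and $X_2$ be infinite-dimensional. If the $\delta_m$ are positive and $\delta_m^2\ge1/m$ for large $m$, there is a $\delta$-run for some $u$ of finite rank with $\|f_m\|\to\infty$. This applies to every constant precision $\delta\in(0,1)$.*

*Proof.* (i) By (4), $\ell_m\ge\sigma_{m-1}-\varepsilon_m$. Hence, for $t\in(0,1)$,
$$E_{m-1}-E_m\ge(\ell_m-\varepsilon_m)^2-\varepsilon_m^2\ge\sigma_{m-1}^2-4\sigma_{m-1}\varepsilon_m-\varepsilon_m^2\ge(1-t)\sigma_{m-1}^2-(1+4/t)\varepsilon_m^2 .$$
Take $m=\lfloor n/3\rfloor$ and $r=n-2m$. Summing and using (11), we get
$$E_n\le\tau_r^2+tE_m+(1+4/t)\sum_{j=m+1}^n\bar\delta_j^2E_{j-1}.$$
With $G_n=n^pE_n$, this gives
$$G_n\le3^pr^p\tau_r^2+3^p\big(t+(1+4/t)\,c\ln3+o(1)\big)\max_{m\le j\le n}G_j .$$
Choose $t$, and then $c$, so that $3^p(t+(1+4/t)c\ln3)\le1/2$. We conclude as in Proposition 4.3.

(ii) Choose $r$ with $\delta_m^2\ge1/(m-1+r)$ for all $m$, and let $u$ have rank $r$ with all nonzero singular values equal to one. Suppose that $f_{m-1}$ is of the same form, with rank $m-1+r$. Let $x$ and $y$ be unit vectors orthogonal to its left and right singular vectors, respectively. Then $z^k=f_{m-1}+x\otimes y$ and $w^{k+1}=x\otimes y$ satisfy (2). The new error $f_m$ has $m+r$ unit singular values, so that $E_m=m+r$. ∎

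### 4.4 The a posteriori condition

The parameter $\mu_m\in[0,1]$ of [1] is such that (1) reads
$$E_{m-1}-E_m\ge\mu_m^2\sigma_{m-1}^2. \tag{14}$$
In the present setting, the series condition of [1] cannot be weakened, and its monotonicity assumption can be removed.

**Proposition 4.5.** *Let $X_1$ and $X_2$ be infinite-dimensional, and let $\mu_m\in[0,1]$. All runs satisfying (14) converge, for all $u$, if and only if $\sum\mu_m^2/m=\infty$.*

*Proof.* The first inequality of (11) gives $(m+r)\sigma_m^2\ge E_m-\tau_r^2$. Therefore
$$E_m-\tau_r^2\le\Big(1-\frac{\mu_m^2}{m-1+r}\Big)(E_{m-1}-\tau_r^2).$$
If the series diverges, then $\lim E_m\le\tau_r^2$ for every $r$, and the run converges.

Conversely, let $u$ have rank $r$, with $r$ squared singular values equal to $1/r$. At step $m$, use Lemma 4.2 to replace the largest squared singular value $\sigma_{m-1}^2$ by two copies of $(1-\mu_m^2)\sigma_{m-1}^2/2$. If the error is already zero, take $w_m=0$. Then (14) is an equality.

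The values that appear form $r$ binary trees, and a value at depth $k$ is at most $2^{-k}/r$. So at most $2/t$ of them are greater than or equal to a given $t>0$. The first $m$ values that are split are all at least $\sigma_{m-1}^2$, whence $\sigma_{m-1}^2\le\min(1/r,2/m)$. Thus
$$\lim_m E_m\ge1-\sum_m\mu_m^2\min(1/r,2/m).$$
If $\sum\mu_m^2/m<\infty$, the right-hand side is positive for large $r$, by dominated convergence. ∎

## 5. Conclusion

We have given explicit tolerances under which the greedy algorithm of [1] converges without any information on the solution. Over all Hilbert norms and admissible subsets, the critical constant is $1/8$, both for $m\gamma_m$ and, with exact projections, for $m\delta_m^2$. For rank-one corrections in order two with the induced norm, the critical constant for $m\gamma_m$ is $1/\ln4$. Below it, we have found the exact worst-case rate for solutions of finite rank at least two.

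Three cases are not settled here.

- We have not treated the borderline value $1/8$ itself.
- For the induced norm in order two, we only know that the critical constant for $m\delta_m^2$ lies between $1/8$ and $1$.
- For the induced norm in order $d\ge3$, the critical constant for $m\gamma_m$ lies between $1/8$ and $1/\ln4$. This follows from Proposition 2.2, and from Proposition 4.3 after taking tensor products with fixed unit vectors. We do not know its value.

## References

[1] M. Billaud-Friess, A. Nouy and O. Zahm. A tensor approximation method based on ideal minimal residual formulations for the solution of high-dimensional problems. *ESAIM: M2AN*, 48, 2014. arXiv:1304.6126.

[2] N. G. de Bruijn and P. Erdős. Sequences of points on a circle. *Indagationes Mathematicae*, 11, 1949.

[3] E. Cancès, V. Ehrlacher and T. Lelièvre. Convergence of a greedy algorithm for high-dimensional convex nonlinear problems. *Math. Models Methods Appl. Sci.*, 21:2433–2467, 2011.

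[4] A. V. Dereventsov and V. N. Temlyakov. A unified way of analyzing some greedy algorithms. *J. Funct. Anal.*, 277, 2019. arXiv:1801.06198.

[5] R. A. DeVore and V. N. Temlyakov. Some remarks on greedy algorithms. *Adv. Comput. Math.*, 5:173–187, 1996.

[6] A. Falcó and A. Nouy. Proper generalized decomposition for nonlinear convex problems in tensor Banach spaces. *Numer. Math.*, 121:503–530, 2012.

[7] V. V. Galatenko and E. D. Livshits. Generalized approximate weak greedy algorithms. *Mat. Zametki*, 78(2):186–201, 2005.

[8] R. Gribonval and M. Nielsen. Approximate weak greedy algorithms. *Adv. Comput. Math.*, 14:361–378, 2001.

[9] J. M. Klusowski and J. W. Siegel. Sharp convergence rates for matching pursuit. arXiv:2307.07679.

[10] E. D. Livshitz and V. N. Temlyakov. Two lower estimates in greedy approximation. *Constr. Approx.*, 19:509–523, 2003.

[11] M. Novikov. A closed-form convergence criterion for the weak greedy algorithm. arXiv:2606.14467, 2026.

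[12] V. N. Temlyakov. Weak greedy algorithms. *Adv. Comput. Math.*, 12:213–227, 2000.

[13] A. R. Valiullin, A. R. Valiullin and A. P. Solodov. Sharp sufficient condition for the convergence of greedy expansions with errors in coefficient computation. *Demonstratio Mathematica*, 55, 2022. doi:10.1515/dema-2022-0019.
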